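\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{enumerate}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\W}{\mathcal W}
\newcommand{\ii}{\mathrm i}

\title{\bf Uniform Convergence of Independence Weights\\
under Covariate Shift by Local Averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distance-covariance weights remove confounding of a continuous treatment
without a model for the treatment density. Cheng and Chen extended these
weights to covariate shift and showed, by epigraphical convergence, that
approximate minimizers of their criterion converge uniformly to the oracle
weight. We give a short, direct proof of that theorem. After centring, the
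criterion is a squared seminorm, and the Cauchy--Schwarz inequality shows that
it controls local averages of the weights. A H\"older function is close to its
local averages, so we obtain a finite-sample bound on the uniform error. The
theorem follows because the criterion tends to zero at the oracle weight. No
population criterion, identification lemma, epigraphical limit or convergent
subsequence is needed. When the source density is bounded below, the same
bound gives a rate of convergence.
\end{abstract}

\noindent{\it Keywords:} balancing weights, continuous treatment, covariate
shift, distance covariance, uniform convergence

\section{Introduction}

The effect of a continuous exposure is often measured in one population and
needed in another. Estimating the dose-response curve then calls for weights
that make treatment independent of covariates in the source sample and that
also reproduce the covariate distribution of the target. The ideal weight is a
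density ratio. Doubly robust estimators in the style of \citet{kennedy2017}
take an estimate of this ratio as an input, so it matters whether weights
found by optimization actually approach it.

Several results of this type are available. \citet{wang2020} prove consistency
of minimal-dispersion weights through a dual problem, and \citet{de2025} prove
$L_2$ consistency of kernel balancing weights for a binary treatment. For
energy balancing \citep{mak2024} and distance covariance optimal weights
\citep{huling2024}, the original theory concerns the weighted distribution and
the resulting effect estimator. \citet{cheng2026} adapt the distance-covariance
criterion to covariate shift. Their main result, Theorem~1 of that paper, is
that approximate minimizers over a Sobolev class converge uniformly to the
density ratio, almost surely.

Their argument, the only one we know, has three stages. The empirical
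criterion is shown to converge epigraphically to a population criterion. The
population criterion is shown to have a unique minimizer. A Sobolev embedding
then turns convergence along subsequences into uniform convergence. (We follow
the outline in their Section~4.3; their supplement was not available to us.)
The idea of the present paper is to compare a candidate weight with the oracle
weight \emph{on the observed sample}. If the two differ at a point, they differ
on a small ball, and the empirical criterion detects that difference. The
limit of the criterion is then needed at a single function, the oracle weight.

We make two contributions. First, we replace the three stages by one
deterministic inequality, Proposition~\ref{prop:bound}, and deduce the theorem
from it. The tools are Fourier inversion for one bump function, the
Cauchy--Schwarz inequality, the strong law and dominated convergence. From
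Sobolev theory we use only Morrey's inequality. Second, we use the same
inequality to obtain a rate, a question that \citet{cheng2026} leave open.

The ingredients have precedents. Centred exponentials are used by
\citet{szekely2007}. Comparing a minimizer with the oracle weight is familiar
from kernel mean matching \citep{huang2006} and energy balancing
\citep{mak2024}. Our Lemma~\ref{lem:local} is a two-sample counterpart, for
bump functions, of Theorem~3.2 and Lemma~3.3 of \citet{huling2024}, which bound
integration errors by the criterion. \citet{gerber2023} use smoothness to pass
from energy distance to total variation. What we add is the combination of
these ideas into a sample-level bound on the weights themselves. All proofs
are given in the supplementary material that follows the discussion.

\section{Notation and problem setup}

The source observations $Z_i=(X_i,A_i)$, $i\le n_S$, are independent draws from
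a distribution $P$ on $\Omega=\mathcal X\times\mathcal A\subset\R^p\times\R$.
The target covariates $X_j^T$, $j\le n_T$, are independent draws from a
distribution $P_T^X$ on $\mathcal X$. Each sample is an initial segment of an
infinite sequence, and both sizes tend to infinity with $N=n_S+n_T$. If sample
membership is random, we condition on it. Outcomes play no role. We write
\[
 Pv=\int v\,dP,\qquad P_nv=\frac1{n_S}\sum_{i=1}^{n_S}v(Z_i),
\]
and $P_S^A$ for the treatment marginal of $P$. The letter $C$ denotes a
constant, possibly different at each use, that does not depend on $N$, the
data, the weight function or the bandwidth $h$.

\subsection{Oracle and admissible weights}

With lowercase $p$ denoting densities, the oracle weight is
\[
 w^*(x,a)=\frac{p_T(x)\,p_S(a)}{p_S(x,a)} .
\]
The denominator is taken to be positive on $\Omega$, so that the ratio is
defined there. Thus $P$ has support $\overline\Omega$, and for bounded
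measurable $u$,
\begin{equation}\label{eq:oracle}
 P(w^*u)=\int u\,d(P_T^X\otimes P_S^A).
\end{equation}

\begin{assumption}[Domain]\label{a:domain}
$\Omega$ is a bounded Lipschitz domain.
\end{assumption}

\begin{assumption}[Admissible class]\label{a:class}
$\W$ is a bounded subset of $W^{1,q}(\Omega)$, where $p+1<q<\infty$. It
contains $w^*$, and each $w\in\W$ satisfies $0\le w\le M$ and $Pw=1$.
\end{assumption}

These are Assumptions~8 and~9 of \citet{cheng2026}, together with their
description of $\W$. Membership of $w^*$ in $\W$ is part of their Lemma~1.
Their text speaks of a Sobolev class without displaying its radius.
Section~\ref{sec:scope} shows that the theorem is false if no common bound is
imposed, and that our proof needs only the weakest possible one.

Morrey's inequality \citep[Theorem~4.12]{adams2003} states that, on a bounded
Lipschitz domain in $\R^{p+1}$, the space $W^{1,q}(\Omega)$ embeds continuously
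in $C^{0,\alpha}(\overline\Omega)$ with $\alpha=1-(p+1)/q$. Taking continuous
versions, we therefore have a constant $L$ such that
\begin{equation}\label{eq:holder}
 |w(z)-w(z')|\le L\|z-z'\|^\alpha
 \qquad (w\in\W;\ z,z'\in\overline\Omega).
\end{equation}

\subsection{The weighting criterion}\label{sec:criterion}

Let $\hat\phi_T(t)$ and $\hat\phi_A(s)$ be the empirical characteristic
functions of the target covariates and the source treatments, and put
$\phi_w(t,s)=P_n\{w\,e^{\ii(t\cdot x+sa)}\}$. On $\R^d$ let
\[
 \nu_d(dt)=\frac{dt}{c_d\|t\|^{d+1}},\qquad
 c_d=\frac{\pi^{(d+1)/2}}{\Gamma\{(d+1)/2\}} .
\]
For $w\ge0$ with $P_nw=1$, the criterion of \citet[Definition~1]{cheng2026} is
\begin{equation}\label{eq:D}
\begin{aligned}
 D_N(w)={}&\iint\bigl|\phi_w(t,s)-\hat\phi_T(t)\phi_w(0,s)
   -\phi_w(t,0)\hat\phi_A(s)+\hat\phi_T(t)\hat\phi_A(s)\bigr|^2
   \,d\nu_p\,d\nu_1\\
 &+\int|\phi_w(t,0)-\hat\phi_T(t)|^2\,d\nu_p
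  +\int|\phi_w(0,s)-\hat\phi_A(s)|^2\,d\nu_1 .
\end{aligned}
\end{equation}

A member of $\W$ has $Pw=1$, but usually $P_nw\ne1$, and the integrals then
diverge at the origin. To minimize over $\W$ one must extend \eqref{eq:D} to
such $w$. We allow either of the following.
\begin{enumerate}[(a)]
\item A quadratic formula
\[
 D_N(w)=n_S^{-2}\sum_{i,j}\kappa_{ij}w(Z_i)w(Z_j)
        +n_S^{-1}\sum_i\kappa_iw(Z_i)+\kappa_0
\]
that agrees with \eqref{eq:D} when $w\ge0$ and $P_nw=1$, with coefficients
bounded by $C$.
\item Self-normalization: $D_N(w)=D_N(w/P_nw)$, with value $+\infty$ if
$P_nw=0$.
\end{enumerate}
The pairwise-distance form used by \citet{cheng2026} is of type (a), because
its coefficients are built from averages and products of distances within a
bounded set.

\section{Properties of the criterion}

\subsection{A centred form}

Define the centred exponentials
\[
 f_t(x)=e^{\ii t\cdot x}-\hat\phi_T(t),\qquad
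 g_s(a)=e^{\ii sa}-\hat\phi_A(s),
\]
and, for any real function $v$ on $\overline\Omega$,
\begin{equation}\label{eq:H}
 H_N(v)=\iint|P_n(vf_tg_s)|^2\,d\nu_p\,d\nu_1
       +\int|P_n(vf_t)|^2\,d\nu_p+\int|P_n(vg_s)|^2\,d\nu_1 .
\end{equation}
Multiplying out shows that $H_N(w)$ equals \eqref{eq:D} when $P_nw=1$. Put
$b(t)=\min\{2,\operatorname{diam}(\Omega)\|t\|\}$. Since $f_t(x)$ is an average
of the differences $e^{\ii t\cdot x}-e^{\ii t\cdot X_j^T}$, and similarly for
$g_s$, we have on $\overline\Omega$
\begin{equation}\label{eq:envelope}
 |f_t|\le b(t),\qquad |g_s|\le b(s),\qquad \int b^2\,d\nu_d<\infty .
\end{equation}
The last integral is a multiple of
$\int_0^\infty\min\{2,\operatorname{diam}(\Omega)r\}^2r^{-2}\,dr$. Hence $H_N$
is itself an extension of type (a). Moreover, $H_N^{1/2}$ is a
\emph{seminorm}, being the $L_2$ norm of a linear function of $v$. The first
lemma says that the choice of extension is immaterial.

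\begin{lemma}[Choice of extension]\label{lem:ext}
With probability one, $\eta_N:=\sup_{w\in\W}|D_N(w)-H_N(w)|\to0$.
\end{lemma}

The proof is in Supplementary Section~\ref{s:ext}. The lemma is not needed if
one takes \eqref{eq:H} as the definition of the criterion.

\subsection{Local averages}

Fix a smooth function $\psi:\R^{p+1}\to[0,1]$ that equals one on the ball of
radius $1/2$ about the origin and vanishes outside the unit ball. Write
$\psi_{z,h}(u)=\psi\{(u-z)/h\}$.

\begin{lemma}[Control of local averages]\label{lem:local}
If $P_nv=0$, then for all $z\in\R^{p+1}$ and $0<h\le1$,
\[
 |P_n(v\psi_{z,h})|\le Ch^{-1}H_N(v)^{1/2}.
\]
\end{lemma}

The proof is in Supplementary Section~\ref{s:local}. It rests on the fact that
the Fourier transform of $\psi$ decays faster than the densities of $\nu_p$
and $\nu_1$.

\subsection{The criterion at the oracle weight}

\begin{lemma}[Oracle value]\label{lem:oracle}
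With probability one, $H_N(w^*)\to0$.
\end{lemma}

The proof is in Supplementary Section~\ref{s:oracle}. Under the product
distribution in \eqref{eq:oracle}, the limit of each integrand in \eqref{eq:H}
is zero, and \eqref{eq:envelope} supplies a dominating function.

\section{Convergence of the optimization weights}

\subsection{Finite-sample bound and uniform convergence}

For each $h\in(0,1]$ fix a maximal $h$-separated subset $\mathcal Z_h$ of
$\overline\Omega$. It is finite, and every point of $\overline\Omega$ lies
within $h$ of it. Let
\[
 m_N(h)=\min_{z\in\mathcal Z_h}P_n\psi_{z,h}.
\]

\begin{proposition}[Finite-sample bound]\label{prop:bound}
For every sample with $P_nw^*\ge1/2$ and $m_N(h)>0$, and every $w\in\W$,
\[
 \|w-w^*\|_\infty\le
 C\left\{h^\alpha+\frac{H_N(w)^{1/2}+H_N(w^*)^{1/2}}{h\,m_N(h)}\right\}.
\]
\end{proposition}

The proof is in Supplementary Section~\ref{s:bound}. The first term is the
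error of replacing a function by a local average, and the second bounds that
average. Letting first $N\to\infty$ and then $h\to0$ gives Theorem~1 of
\citet{cheng2026}.

\begin{theorem}[Uniform convergence]\label{thm:main}
Suppose that Assumptions~\ref{a:domain} and~\ref{a:class} hold. Let
$\epsilon_N\ge0$ be random variables that tend to zero almost surely, and let
$w_N\in\W$ satisfy
\[
 D_N(w_N)\le\inf_{w\in\W}D_N(w)+\epsilon_N .
\]
Then $\|w_N-w^*\|_\infty\to0$ almost surely.
\end{theorem}

The proof is in Supplementary Section~\ref{s:main}. It places no restriction
on the ratio $n_S/n_T$.

\subsection{Scope of the conditions}\label{sec:scope}

The following remarks are not used in the proof. They show that our way of
making the statement precise loses nothing.

\emph{A common bound is necessary.} Let $\Omega$ be the unit square and let all
distributions be uniform, so that $w^*=1$. Suppose $\W$ consisted of all
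$w\in W^{1,q}(\Omega)$ with $0\le w\le2$ and $Pw=1$. Take approximate
minimizers $w_N$ with $\|w_N-1\|_\infty\le1/2$ eventually; if there are none,
the conclusion already fails. Choose a smooth $u_N$ with $Pu_N=0$ and
$\|u_N\|_\infty=1/2$, supported in a disc that contains no sample point. Then
$w_N+u_N$ is admissible and has the same criterion value as $w_N$. The two
sequences cannot both converge uniformly to $w^*$.

\emph{Equicontinuity is enough.} The proof needs \eqref{eq:holder} only for the
functions $w^*,w_1,w_2,\dots$, and any common modulus of continuity can replace
$Lh^\alpha$. The modulus may depend on the sample path, since the exceptional
null sets do not involve it. Conversely, a uniformly convergent sequence of
continuous functions on $\overline\Omega$ is equicontinuous. The proof
therefore covers every meaning of ``Sobolev class'' for which the conclusion
is true.

\emph{Support.} If $P$ has support smaller than $\overline\Omega$, choose
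$\mathcal Z_h$ inside the support. The same proof gives uniform convergence
there. The criterion does not depend on values elsewhere.

\emph{Imposing both normalizations.} One could instead minimize \eqref{eq:D}
over $\{w\in\W:P_nw=1\}$. The conclusion then requires these sets to contain
functions $u_N$ with $\|u_N-w^*\|_\infty\to0$, and that is all we need. By
\eqref{eq:envelope},
$H_N(u_N)^{1/2}\le H_N(w^*)^{1/2}+C\|u_N-w^*\|_\infty\to0$. Hence
$H_N(w_N)\le H_N(u_N)+\epsilon_N\to0$, and Proposition~\ref{prop:bound} applies
as before.

\subsection{Rate of convergence}

A rate requires a lower bound on the source mass of small balls.

\begin{assumption}[Mass of small balls]\label{a:mass}
There is $c>0$ such that $P\{B(z,r)\}\ge cr^{p+1}$ for all
$z\in\overline\Omega$ and $0<r\le1$.
\end{assumption}

On a bounded Lipschitz domain this holds whenever $p_S(x,a)$ is bounded away
from zero.

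\begin{theorem}[Rate]\label{thm:rate}
In the setting of Theorem~\ref{thm:main}, let $D_N=H_N$ and suppose that
Assumption~\ref{a:mass} holds. Let $\delta_N\to0$ be constants with
$\delta_N\ge n_S^{-1}+n_T^{-1}$ and $\epsilon_N=O_p(\delta_N)$. Then
\[
 \|w_N-w^*\|_\infty=O_p\bigl(\delta_N^{\alpha/(2\alpha+2p+4)}\bigr).
\]
\end{theorem}

The proof is in Supplementary Section~\ref{s:rate}. For any other extension in
Section~\ref{sec:criterion}, the result holds with $\epsilon_N+2\eta_N$ in
place of $\epsilon_N$.

\section{Discussion}

We have derived uniform convergence of the covariate-shifted weights from a
bound that holds sample by sample. Because $H_N^{1/2}$ is a seminorm, two
weight functions with small criterion values have a difference with a small
criterion value. Such a difference has small local averages, and smoothness
makes it uniformly small.

The centred form also bears on computation. It is a positive semidefinite
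quadratic form that equals \eqref{eq:D} on the feasible set. The
finite-dimensional program of \citet{cheng2026} is therefore convex, even when
the matrix of its pairwise-distance form is indefinite. This is an instance of
the correspondence between distances and kernels described by
\citet{sejdinovic2013}.

Two limitations remain. We do not claim that the exponent in
Theorem~\ref{thm:rate} is optimal. Also, like the original theorem, our results
concern minimizers over a smooth class. For the weight vector computed without
a smoothness constraint, Lemma~\ref{lem:local} controls local averages but not
individual weights.

\bigskip
\begin{center}
{\large\bf SUPPLEMENTARY MATERIAL}
\end{center}

\appendix
\section{Uniform convergence}

\subsection{Proof of Lemma~\ref{lem:ext}}\label{s:ext}

Partition $\overline\Omega$ into finitely many Borel sets $B_k$ of diameter at
most $h$. Replacing $w$ on each set by one of its values there and using
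\eqref{eq:holder} gives
\[
 \sup_{w\in\W}|P_nw-1|\le2Lh^\alpha+M\sum_k|P_n(B_k)-P(B_k)| .
\]
By the strong law, applied for $h=1,1/2,1/3,\dots$, the left side tends to zero
almost surely.

If $w\in\W$ and $P_nw\ge1/2$, then $\tilde w=w/P_nw$ satisfies
$0\le\tilde w\le2M$ and $\|w-\tilde w\|_\infty\le2M|P_nw-1|$. Replacing $w$ by
$\tilde w$ thus changes an extension of type (a), including $H_N$, by at most
$C|P_nw-1|$. It leaves type (b) unchanged. Since
$D_N(\tilde w)=H_N(\tilde w)$, we get $|D_N(w)-H_N(w)|\le C|P_nw-1|$.\qed

\subsection{Proof of Lemma~\ref{lem:local}}\label{s:local}

Expand $e^{\ii(t\cdot x+sa)}=\{f_t+\hat\phi_T(t)\}\{g_s+\hat\phi_A(s)\}$. Since
$P_nv=0$ and $|\hat\phi_T|,|\hat\phi_A|\le1$,
\begin{equation}\label{eq:split}
 |\phi_v(t,s)|\le|P_n(vf_tg_s)|+|P_n(vf_t)|+|P_n(vg_s)| .
\end{equation}
By Fourier inversion, $\psi(u)=\int\rho(\xi)e^{\ii\xi\cdot u}\,d\xi$ for a
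Schwartz function $\rho$. In particular
$|\rho(t,s)|\le C(1+\|t\|)^{-p-1}(1+|s|)^{-2}$. Rescaling by $h$ gives
\[
 |P_n(v\psi_{z,h})|\le C\iint|\phi_v(t,s)|\,k_p(t)k_1(s)\,dt\,ds,
 \qquad k_d(t)=\frac{h^d}{(1+h\|t\|)^{d+1}} .
\]
The integral of $k_d$ over $\R^d$ is finite and does not depend on $h$. So the
Cauchy--Schwarz inequality and \eqref{eq:split} yield
\[
 |P_n(v\psi_{z,h})|^2\le
 C\iint|P_n(vf_tg_s)|^2k_pk_1\,dt\,ds
 +C\int|P_n(vf_t)|^2k_p\,dt+C\int|P_n(vg_s)|^2k_1\,ds .
\]
Since $k_d(t)\le h^{-1}\|t\|^{-d-1}$ and $h\le1$, the right side is at most
$Ch^{-2}H_N(v)$.\qed

\subsection{Proof of Lemma~\ref{lem:oracle}}\label{s:oracle}

Let $f_t^0$ and $g_s^0$ be defined like $f_t$ and $g_s$, but with the
characteristic functions of $P_T^X$ and $P_S^A$ in place of the empirical ones.
They have mean zero under these two distributions, so \eqref{eq:oracle} gives
\begin{equation}\label{eq:zero}
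 P(w^*f_t^0g_s^0)=P(w^*f_t^0)=P(w^*g_s^0)=0 .
\end{equation}
For fixed $(t,s)$, multiply out $P_n(w^*f_tg_s)$, $P_n(w^*f_t)$ and
$P_n(w^*g_s)$ and apply the strong law to each average. The almost sure limits
are the three quantities in \eqref{eq:zero}. By Fubini's theorem, with
probability one each integrand of $H_N(w^*)$ tends to zero almost everywhere.
The integrands are bounded by $M^2b(t)^2b(s)^2$, $M^2b(t)^2$ and $M^2b(s)^2$,
which are integrable by \eqref{eq:envelope}. Dominated convergence completes
the proof.\qed

\subsection{Proof of Proposition~\ref{prop:bound}}\label{s:bound}

Put $\lambda=P_nw/P_nw^*\in[0,2M]$ and $v=w-\lambda w^*$, so that $P_nv=0$.
Since $Pv=1-\lambda$, we have $w-w^*=v-(Pv)w^*$, and hence
$\|w-w^*\|_\infty\le(1+M)\|v\|_\infty$.

Given $u\in\overline\Omega$, choose $z\in\mathcal Z_h$ within $h$ of $u$. Every
sample point at which $\psi_{z,h}>0$ lies within $2h$ of $u$. By
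\eqref{eq:holder}, the value of $v$ at such a point differs from $v(u)$ by at
most $(1+2M)L(2h)^\alpha$. Averaging over these points and applying
Lemma~\ref{lem:local},
\[
 |v(u)|\le Ch^\alpha+\frac{|P_n(v\psi_{z,h})|}{P_n\psi_{z,h}}
       \le Ch^\alpha+\frac{CH_N(v)^{1/2}}{h\,m_N(h)} .
\]
Finally, $H_N(v)^{1/2}\le H_N(w)^{1/2}+2MH_N(w^*)^{1/2}$ because $H_N^{1/2}$ is
a seminorm.\qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{s:main}

Since $w^*\in\W$, Lemmas~\ref{lem:ext} and~\ref{lem:oracle} give
\begin{equation}\label{eq:compare}
 H_N(w_N)\le H_N(w^*)+\epsilon_N+2\eta_N\to0\quad\text{almost surely.}
\end{equation}
By the strong law, with probability one $P_nw^*\to1$ and, for every
$h\in\{1,1/2,1/3,\dots\}$,
\[
 m_N(h)\to\min_{z\in\mathcal Z_h}P\psi_{z,h}.
\]
This limit is positive because $\mathcal Z_h$ is a finite subset of the support
of $P$. Proposition~\ref{prop:bound} now gives
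$\limsup_N\|w_N-w^*\|_\infty\le Ch^\alpha$ for each such $h$. Let $h\to0$.\qed

\section{Proof of Theorem~\ref{thm:rate}}\label{s:rate}

Let $\beta_t=n_T^{-1}\sum_jf_t^0(X_j^T)$ and $\gamma_s=P_ng_s^0$. Then
$f_t=f_t^0-\beta_t$, $g_s=g_s^0-\gamma_s$ and
$f_tg_s=f_t^0g_s^0-f_t^0\gamma_s-\beta_tg_s$. The bounds in \eqref{eq:envelope}
hold for $f_t^0$ and $g_s^0$ as well, so
\begin{align*}
 |P_n(w^*f_tg_s)|&\le|P_n(w^*f_t^0g_s^0)|+Mb(t)|\gamma_s|+Mb(s)|\beta_t|,\\
 |P_n(w^*f_t)|&\le|P_n(w^*f_t^0)|+M|\beta_t|,\\
 |P_n(w^*g_s)|&\le|P_n(w^*g_s^0)|+M|\gamma_s| .
\end{align*}
Each random quantity on the right is the modulus of an average of independent,
identically distributed terms with mean zero; see \eqref{eq:zero}. The second
moments of the left sides are therefore at most $C(n_S^{-1}+n_T^{-1})$ times
$b(t)^2b(s)^2$, $b(t)^2$ and $b(s)^2$, respectively. Integrating gives
$\mathbb EH_N(w^*)\le C\delta_N$. By Markov's inequality and
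\eqref{eq:compare}, both $H_N(w^*)$ and $H_N(w_N)$ are $O_p(\delta_N)$.

Take $h=\delta_N^{1/(2\alpha+2p+4)}$. A volume comparison gives
$|\mathcal Z_h|\le Ch^{-p-1}$. For $z\in\mathcal Z_h$, Assumption~\ref{a:mass}
gives $P\psi_{z,h}\ge c(h/2)^{p+1}$, and
$\operatorname{var}(P_n\psi_{z,h})\le P\psi_{z,h}/n_S$. Chebyshev's inequality
and a union bound yield
\[
 \Pr\Bigl\{m_N(h)<\tfrac c2(h/2)^{p+1}\Bigr\}
 \le\frac{C}{n_Sh^{2p+2}}\le Ch^{2\alpha+2}\to0 .
\]
Also $P_nw^*\ge1/2$ with probability tending to one.
Proposition~\ref{prop:bound} therefore gives
\[
 \|w_N-w^*\|_\infty=O_p\bigl(h^\alpha+\delta_N^{1/2}h^{-p-2}\bigr)
 =O_p(h^\alpha),
\]
which is the stated rate.\qed

\end{document}
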